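# The memory cost of estimating the discovery probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Gibbs-type prior, the Bayesian estimator of the probability of discovering a new or rare species depends on a sample of size $n$ through a few integers. Computing them, however, involves recognizing which species have already appeared. We determine the accuracy that any method can reach when it reads the sample with $s$ bits of memory, where $s$ is at least of order $\log n$. We consider Gibbs-type priors with known index $\sigma\in(0,1)$ whose $\sigma$-diversity has a density, and species of any fixed frequency. With one pass over the data, the optimal relative error is exactly of order $\max\{(ns)^{-\sigma/(2+2\sigma)},n^{-\sigma/2}\}$, whatever the size $m$ of the additional sample. With $r$ passes the same holds with $rs$ in place of $s$, up to a factor $\log n$. An explicit estimator attains the upper bound. We also treat the problem without a prior, for $s\ge(\log n)^3$ and $rs\le n^\gamma$ with $\gamma<1$. For a fixed ratio $m/n\geq1$, the minimax absolute error is then $(rs)^{-n/(n+m)}$ up to logarithmic factors. The lower bounds rest on inequalities for the Fisher information that a finite memory can retain about a population with arbitrary abundances.

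*Key words and phrases:* Bayesian nonparametrics; Discovery probability; Fisher information; Gibbs-type priors; Sketches; Streaming algorithms.

## 1 Introduction

A sequencing survey reads individuals one at a time from a population divided into species, and its planner wants to know what further reading would reveal. In the Bayesian formulation the observed labels follow the model

$$X_i\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P=\sum_{i\ge1}p_i\delta_{Y_i}\sim\Pi, \tag{1}$$

where the $Y_i$ are independent draws from a non-atomic law $P_0$ on a Polish space, independent of the proportions $p_i$. Write $N_{i,n}$ for the frequency of species $i$ among the first $n$ observations. From a basic sample $X_1,\dots,X_n$, one wishes to predict the $[m:k]$-discovery probability

$$U_{n+m}(k)=\sum_{i\ge1}p_i\,\mathbb 1\{N_{i,n+m}=k\}. \tag{2}$$

This is the chance that, after $m$ more observations, the next one belongs to a species seen exactly $k$ times. The cases $m=0$ and $k=0$ go back to Good (1953) and Good and Toulmin (1956).

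Favaro, Lijoi and Prünster (2012) computed the posterior mean of (2) under Gibbs-type priors. They stressed that it depends only on the number $K_n$ of observed species and on the numbers $\ell_1,\dots,\ell_k$ of species observed $1,\dots,k$ times. These integers occupy $O(\log n)$ bits, but the usual way of obtaining them keeps a table of all species. For very large libraries this table is costly. Favaro and Sesia (2022) and Beraha et al. (2023) therefore derived Bayesian estimators from a hashed sketch of the sample. Their work takes the sketch as given. Here we ask what the best possible use of a given memory can achieve.

We answer this question for fixed $k$ and for every Gibbs-type prior of index $\sigma\in(0,1)$ whose diversity has a density. For one pass with $s$ bits, $8\log_2n\le s\le n^\sigma$, the optimal relative error has the exact order

$$(ns)^{-\frac{\sigma}{2(1+\sigma)}}$$

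for every $m$. Memory and sample size thus enter only through their product. Logarithmic memory already gives a polynomially small error, whereas the accuracy $n^{-\sigma/2}$ of the complete sample costs order $n^\sigma$ bits. Several passes are covered up to one logarithmic factor.

Without a prior the answer is quite different. With unlimited memory, the number of unseen species can be predicted up to $m$ of order $n\log n$ (Orlitsky et al., 2016). For fixed $m/n>1$ its normalized error is $n^{-n/(n+m)}$ up to logarithms (Polyanskiy and Wu, 2019). We show that the analogous laws for (2) hold with the memory in place of the sample size, when $m\ge n$ and the memory lies between $(\log n)^3$ and $n^\gamma$, $\gamma<1$.

Estimation from independent samples with little memory has been studied for entropy by Acharya et al. (2019) and Aliakbarpour et al. (2022). Chen et al. (2024) study frequency counts of worst-case streams. The lower bounds closest to ours concern uniformity testing, in one pass (Diakonikolas et al., 2019) and in several (Li and Lyu, 2025), and entropy estimation (arXiv:2612.32352). They use finite alphabets in which paired symbols of comparable probability are perturbed. A Gibbs-type population has infinitely many species on all scales, and its law is dictated by the prior. We therefore prove information inequalities valid for any distribution of the abundances. To our knowledge, optimal rates under a memory constraint were not previously known for (2).

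Section 2 describes the model and states the results. Section 3 gives orders of magnitude for genomic libraries. All proofs are in the Appendix.

## 2 Estimation of the $m$-step $k$-discovery with limited memory

### 2.1 Preliminaries

A prior is of Gibbs type with index $\sigma\in(0,1)$ if a partition of $n$ observations into $j$ species with frequencies $n_1,\dots,n_j$ has probability of the form $V_{n,j}\prod_{i=1}^j(1-\sigma)_{n_i-1}$. Here $(a)_n$ is the ascending factorial. The almost sure limit $D=\lim K_n/n^\sigma$ is the $\sigma$-diversity.

The basic example is the normalized stable prior $\Pi_\sigma$. Let $(J_i)$ be a Poisson process on $(0,\infty)$ with intensity

$$\rho(dz)=\frac{\sigma}{\Gamma(1-\sigma)}z^{-1-\sigma}dz,$$

and put $T=\sum_iJ_i$ and $p_i=J_i/T$. Then, almost surely,

$$D=T^{-\sigma}=\lim_{\epsilon\to0}\Gamma(1-\sigma)\,\epsilon^\sigma\,\#\{i:p_i>\epsilon\}. \tag{3}$$

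See Pitman (2006). By Theorem 12 of Gnedin and Pitman (2006), every Gibbs-type prior of index $\sigma$ with $0<D<\infty$ is a mixture over $d$ of the laws $\Pi_\sigma(\cdot\mid D=d)$.

We call the prior *regular* if $D$ has a Lebesgue density on $(0,\infty)$. Under $\Pi_\sigma$ this density is positive, so a regular prior is absolutely continuous with respect to $\Pi_\sigma$. The two-parameter Poisson–Dirichlet and normalized generalized gamma processes with $\sigma\in(0,1)$ are regular.

An *$(r,s)$-procedure* has a state in $\{0,1\}^s$, with a fixed initial value, and reads $X_1,\dots,X_n$ in order, $r$ times. Each new state is an arbitrary measurable function of the current state, the current observation, its position, the pass number and a random seed independent of the data. The output is a function of the final state and the seed. Computing time is unrestricted and the seed is not charged to the memory. Throughout,

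$$S=rs,\qquad s\ge8\log_2n,$$

and $r$ and $s$ may depend on $n$.

### 2.2 Main results

Define

$$R=\{n\min(S,n^\sigma)\}^{\sigma/(1+\sigma)},\qquad c_k=\frac{\sigma(1-\sigma)_k}{k!}.$$

Our estimator uses $\sigma$ and $P_0$, but not the weights $V_{n,j}$. It is built as follows.

1. Divide the label space into $Q=\lfloor R/6\rfloor$ cells of equal $P_0$-probability.
2. Divide the sample into consecutive windows of length $w=\lfloor R^{1/\sigma}\rfloor\le n$.
3. Assign each cell to one window of one pass, with at most $\lfloor s/2\rfloor$ cells for each such pair. This is possible because $r\lfloor s/2\rfloor\lfloor n/w\rfloor\ge Sn/(6w)\ge Q$.
4. While a window is read, keep one bit for each of its cells, recording whether the cell is visited. At the end of the window, add the number of unvisited cells to a counter $E$ and clear the bits.

Finally, set

$$\tilde U_{n+m}(k)=c_k\tilde D\,(n+m)^{\sigma-1},\qquad \tilde D=\frac Q{w^\sigma}\log\frac Q{\max(E,1)}. \tag{4}$$

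On a single window this is the linear counting of Whang et al. (1990). The gain comes from reusing the same bits on many short windows, each time for a different part of the population.

**THEOREM 1.** *Let $\Pi$ in (1) be a regular Gibbs-type prior with index $\sigma\in(0,1)$, and fix $k\ge0$. Put $L=1$ if $r=1$ and $L=\log n$ otherwise. As $n\to\infty$, the following hold.*

*(i) The estimator (4) is computed by an $(r,s)$-procedure, and*

$$\sup_{m\ge0}\left|\frac{\tilde U_{n+m}(k)}{U_{n+m}(k)}-1\right|=O_{\mathbb P}(R^{-1/2}).$$

*(ii) For any sequence $m=m_n\geq 0$, any $(r,s)$-procedures with outputs $\hat U_n$, and any $\eta_n=o(R^{-1/2}/L)$,*

$$\mathbb P\big[\,|\hat U_n-U_{n+m}(k)|\le\eta_nU_{n+m}(k)\,\big]\to0.$$

For $S\ge n^\sigma$ the proof of (ii) does not use the memory constraint, and it needs no factor $L$. Hence $n^{-\sigma/2}$ is also the optimal order among all estimators, and a single pass attains it if and only if $s/n^\sigma$ is bounded away from zero. The proofs apply unchanged to the rare species discovery $\sum_{k\le\tau}U_{n+m}(k)$ with fixed $\tau$.

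REMARK 1. The exponent reflects a balance between two limits. There are about $x^{-\sigma}$ species with proportion at least $x$, so they carry at most that many units of information about $D$. Rarer species are more numerous, but learning about one of them occupies a bit of memory for about $1/x$ observations. They therefore supply at most $nSx$ units. The two quantities are equal, with common value $R$, at $x=(nS)^{-1/(1+\sigma)}$. Part (ii) shows that no encoding escapes this balance, apart from the factor $L$. We do not know whether that factor is needed for $r\ge2$. □

In applications $\sigma$ is estimated from the data. This costs at most a factor $\log(n+m)$.

**PROPOSITION 2.** *For fixed $k$ there is an $(r,s)$-procedure, depending on $P_0$ but not on $\sigma$, whose estimates $\check U_{n+m}(k)$ satisfy*

$$\sup_{m\ge0}\frac1{\log(n+m)}\left|\log\frac{\check U_{n+m}(k)}{U_{n+m}(k)}\right|=O_{\mathbb P}(R^{-1/2})$$

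*under every regular Gibbs-type prior with index in $(0,1)$.*

To see how much of this accuracy is due to the prior, consider the minimax error

$$\mathcal R=\inf\,\sup_P\,\mathbb E_P\big|\hat U_n-U_{n+m}(k)\big|.$$

The infimum is over $(r,s)$-procedures, and the supremum is over all distributions on the positive integers.

**THEOREM 3.** *Fix $k\ge0$ and $\gamma\in(0,1)$. There is a constant $C$ with the following property. Suppose $n\ge C$, $m\ge n$, $s\ge(\log n)^3$ and $S\le n^\gamma$. Put $t=(n+m)/n$ and $\Phi=1+t^{-1}\log S$. Then*

$$\frac1{C\Phi}\big(S\log^{25}n\big)^{-1/t}\le\mathcal R\le C\Phi^{k+1}\Big(\frac S{\log n}\Big)^{-1/t}.$$

*In particular, along sequences satisfying these conditions, $\mathcal R\to0$ if and only if $m=o(n\log S)$.*

REMARK 2. In Theorem 3 the memory needed for a given small error grows exponentially with $m/n$. Moreover, at a fixed ratio $m/n$, a larger sample improves the error by logarithmic factors at most. In Theorem 1 the memory needed does not depend on $m$, and a larger sample always helps. The reason is that a Gibbs-type prior ties the rare species to more abundant ones, which can be examined quickly. □

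### 2.3 The two-parameter Poisson–Dirichlet process

For the prior with parameters $(\sigma,\theta)$, the one-step Bayesian estimators are

$$\hat U_{n+0}(0)=\frac{\theta+\sigma K_n}{\theta+n},\qquad \hat U_{n+0}(k)=\frac{(k-\sigma)\ell_k}{\theta+n}\quad(k\ge1).$$

The $m$-step estimators are affine in $K_n,\ell_1,\dots,\ell_k$ (Favaro et al., 2012, Proposition 3). It is natural to replace $K_n$ by the output of a general distinct-count sketch, such as that of Flajolet and Martin (1985). Its relative error is of order $s^{-1/2}$, up to logarithms. This is polynomially worse than $R^{-1/2}$ whenever $s$ is polynomially smaller than $n^\sigma$. The optimal rate for the sufficient statistics themselves is the same as in Theorem 1.

**PROPOSITION 4.** *Let $\Pi$ be a Poisson–Dirichlet prior with $\sigma\in(0,1)$, or any other regular Gibbs-type prior. Let $r=1$ and $s=o(n^\sigma)$. Each of $K_n$ and $\ell_k$, for fixed $k\geq1$, can be estimated with relative error $O_{\mathbb P}((ns)^{-\sigma/(2+2\sigma)})$. For any procedure, the probability of achieving a relative error of smaller order tends to zero.*

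## 3 An illustration for genomic libraries

For two *Naegleria gruberi* libraries, Favaro et al. (2012) obtained the estimates $0.67$ and $0.66$ of $\sigma$. Those samples have fewer than a thousand reads and pose no memory problem, but they suggest $\sigma=2/3$ as a realistic value. The optimal one-pass rate is then $(ns)^{-1/5}$, until it reaches $n^{-1/3}$ at $s=n^{2/3}$.

Table 1 evaluates the rates for a hypothetical survey of $10^9$ reads. Constants and logarithms are omitted, so the entries are not error guarantees.

Table 1: *One-pass rates for $\sigma=2/3$ and $n=10^9$.*

| Memory $s$ in bits | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| Optimal relative error under the prior, any $m$ | 0.0040 | 0.0025 | 0.0016 | 0.0010 |
| Relative error of a general sketch of $K_n$ | 0.032 | 0.010 | 0.0032 | 0.0010 |
| Minimax absolute error, $m=9n$ | 0.50 | 0.40 | 0.32 | 0.25 |

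## 4 Appendix

We write $N=n+m$ and $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, or the total variation norm of a measure. Constants $C,c>0$ may change from line to line and may depend on $\sigma$, $k$ and $\gamma$.

Tightness and convergence in probability are preserved by an absolutely continuous change of prior. It therefore suffices to prove Theorem 1 and Propositions 2 and 4 under $\Pi_\sigma$.

We use two known facts about this prior. Put $b_N=\sigma K_N$ if $k=0$, and $b_N=(k-\sigma)\ell_k$ otherwise, with $\ell_k$ computed from $N$ observations. Then

$$U_N(k)\mid X_1,\dots,X_N\sim\mathrm{Beta}(b_N,N-b_N),\qquad b_N/N^\sigma\to c_kD\quad\text{a.s.} \tag{5}$$

See Pitman (1996, Corollary 20) and Pitman (2006, Chapter 3).

### 4.1 Upper bounds under the prior

The first lemma is a uniform version of a familiar approximation; compare Arbel et al. (2017).

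**LEMMA A.1.** *Under $\Pi_\sigma$,*
$$\sup_{N\ge n}\left|\frac{U_N(k)}{c_kDN^{\sigma-1}}-1\right|=O_{\mathbb P}(n^{-\sigma/2}).$$

*Proof.* Let species $i$ arrive according to a Poisson process of rate $J_i$, and let $\tau_i$ be the time of its $(k+1)$-th arrival. The pairs $(\tau_i,J_i)$ form a Poisson process. Hence $F_k(u)=\sum_iJ_i\mathbb 1\{\tau_i>u\}$ has independent increments, mean $(c_0+\dots+c_k)u^{\sigma-1}$ and variance $Cu^{\sigma-2}$.

Apply Doob's inequality in reversed time on each interval $[2^jv,2^{j+1}v]$ and sum over $j\geq 0$. This gives

$$\mathbb E\sup_{u\ge v}u^{2-2\sigma}\{F_k(u)-\mathbb EF_k(u)\}^2\le Cv^{-\sigma}.$$

The $N$-th arrival overall occurs at time $u_N=\Gamma_N/T$, where $\Gamma_N$ is a sum of $N$ standard exponential variables. We have $TU_N(k)=F_k(u_N)-F_{k-1}(u_N)$, with $F_{-1}=0$. Since $\sup_{N\ge n}|\Gamma_N/N-1|=O_{\mathbb P}(n^{-1/2})$ and $D=T^{-\sigma}$, the result follows. □

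**Proof of Theorem 1(i).** The bits and the counter fit in $s$ bits. The rest of the argument uses only $Q\to\infty$ and $w^\sigma\asymp Q$.

Let $T_1,\dots,T_Q$ be the sums of the $J_i$ over the cells. They are independent, with Laplace transform $\exp(-u^\sigma/Q)$. Given $\tilde P$, two events "the cell is unvisited" are independent if the windows differ, and negatively correlated if the windows coincide. So $E$ has conditional variance at most $Q$. Since $|(1-p)^w-e^{-wp}|\le C/w$,

$$\frac EQ=\frac1Q\sum_{j=1}^Qe^{-wT_j/T}+O_{\mathbb P}(Q^{-1/2}).$$

The uniform distance between the empirical and the true Laplace transform is at most the Kolmogorov distance between the distribution functions, which is $O_{\mathbb P}(Q^{-1/2})$. We may therefore evaluate at the random point $u=w/T$, and obtain $E/Q=\exp(-Dw^\sigma/Q)+O_{\mathbb P}(Q^{-1/2})$. Thus

$$Q\log\frac Q{\max(E,1)}=Dw^\sigma\{1+O_{\mathbb P}(Q^{-1/2})\}. \tag{6}$$

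Lemma A.1 and $R\le n^\sigma$ complete the proof. □

**Proof of Proposition 2.** Transform the labels so that $P_0$ is uniform on $(0,1)$. During the first third of the first pass, record $\iota=\lfloor-\log_2\min_iX_i\rfloor$, capped at $n$. The distinct labels are independent and uniform, so $\iota=\sigma\log_2n+O_{\mathbb P}(1)$.

Put $\sigma'=\iota/\log_2n$, and return an arbitrary value if $\sigma'\notin(0,1)$. Let $R'$ be $R$ evaluated at $\sigma'$, and take $Q=\lfloor R'/6\rfloor$ and $w=\lfloor(R')^{1/\sigma'}/7\rfloor$. Run the construction of Section 2.2 twice, using all the passes: with windows of length $w$ on the second third of the sample, and with windows of length $2w$ on the last third. For large $n$ there are enough windows, and the bits and the three counters fit in memory.

For any fixed $A$, there are at most $2A+1$ values of $\iota$ within distance $A$ of $\sigma\log_2n$. For each of them $w^\sigma\asymp Q\asymp R$, so (6) holds for all of them simultaneously. We obtain estimates $K'$ of $Dw^\sigma$ and $K''$ of $D(2w)^\sigma$, with relative errors $O_{\mathbb P}(R^{-1/2})$.

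Then $\hat\sigma=\log_2(K''/K')=\sigma+O_{\mathbb P}(R^{-1/2})$. Set $\check U_N(k)=c_k(\hat\sigma)K'(N/w)^{\hat\sigma}/N$ and apply Lemma A.1. □

### 4.2 Three information inequalities

Bounding Fisher information under communication constraints is the method of Barnes et al. (2020). The next lemma is an $L^2$ relative of the gap-Hamming bound of Chakrabarti and Regev (2012) and of the inequality of Hadar et al. (2019). Its use of (7) is in the spirit of Bar-Yossef et al. (2004). What matters for us is that its constant is a second moment of the kernel and not a supremum.

**LEMMA A.2.** *Let $A_1,\dots,A_d,B_1,\dots,B_d$ be independent. Let $W$ take finitely many values, and suppose that the vectors $A$ and $B$ are conditionally independent given $W$. Suppose that, for all $a$ and $b$, the variables $g_i(a,B_i)$ and $g_i(A_i,b)$ have mean zero and variance at most $\kappa$. Then $G=\sum_ig_i(A_i,B_i)$ satisfies*

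$$\|\mathbb E[G\mid W,B]\|^2\le52\,\kappa\,\mathrm{Ent}(W),$$

*where $\mathrm{Ent}$ is the Shannon entropy in nats.*

*Proof.* Consider the orthogonal projections

$$\mathcal A_i=\mathbb E[\,\cdot\mid W,A_{\le i},B]-\mathbb E[\,\cdot\mid W,A_{<i},B],\qquad \mathcal B_i=\mathbb E[\,\cdot\mid W,A,B_{\ge i}]-\mathbb E[\,\cdot\mid W,A,B_{>i}].$$

They commute, by conditional independence. The ranges of the products $\mathcal A_i\mathcal B_i$ are orthogonal to each other and to the functions of $(W,B)$. Moreover, $\mathcal A_i$ annihilates $g_j$ for $j<i$, and $\mathcal B_i$ annihilates $g_j$ for $j>i$. The $g_i$ are orthogonal, so Bessel's inequality gives

$$\|\mathbb E[G\mid W,B]\|^2\le\sum_i\big(\|g_i\|^2-\|\mathcal A_i\mathcal B_ig_i\|^2\big).$$

Fix $i$, write $g=g_i$, and let $\alpha,\beta$ be the laws of $A_i,B_i$. Given $(W,A_{<i},B_{>i})$, these two variables are independent, with random laws $(1+u)\alpha$ and $(1+v)\beta$. The operator $\mathcal A_i\mathcal B_i$ centres $g$ in both arguments under these laws. So the $i$-th term of the sum is at most

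$$\Delta=\mathbb E\int\Big(\int g\,u\,d\alpha\Big)^2(1+v)\,d\beta$$

plus the same expression with the two arguments exchanged.

Let $\varphi(x)=(1+x)\log(1+x)-x$, and put $I_i=\mathbb E\int\varphi(u)\,d\alpha$ and $I_i'=\mathbb E\int\varphi(v)\,d\beta$. These are the mutual informations $I(A_i;W\mid A_{<i})$ and $I(B_i;W\mid B_{>i})$. Each sums over $i$ to at most $\mathrm{Ent}(W)$.

The conditional joint laws average to $\alpha\otimes\beta$. Hence

$$\mathbb E[u(a)v(b)]=0\quad\text{for almost all }(a,b). \tag{7}$$

For $x\ge-1$, the standard bound $\varphi(x)\ge x^2/(2+2x/3)$ gives $\min(x^2,|x|)\le3\varphi(x)$. For $x,y\ge-1$, the negative part of $xy$ is at most $\min(x^2,|x|)+\min(y^2,|y|)$. So (7) implies

$$\mathbb E|u(a)v(b)|\le6\,\mathbb E[\varphi(u(a))+\varphi(v(b))].$$

Split $\Delta$ according to the two summands of $1+v$. For the first, use the inequalities of Minkowski and Pinsker. For the second, use Cauchy–Schwarz and $\int|u|\,d\alpha\le2$. This yields

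$$\Delta\le\kappa\,\mathbb E\Big(\int|u|\,d\alpha\Big)^2+2\iint g^2\,\mathbb E|uv|\,d\alpha\,d\beta\le2\kappa I_i+12\kappa(I_i+I_i').$$

Add the symmetric bound and sum over $i$. □

We now run procedures in continuous time. Species $1,\dots,d$ have fixed labels and arrive at the points of processes $\mathcal N_1,\dots,\mathcal N_d$ on $(0,1]$. A fixed finite list of other arrivals may be merged with them, and the seed is fixed. In each pass the procedure reads the first $n$ arrivals, or all of them if there are fewer.

We add to the state the number of arrivals read in the current pass, which leaves at most $2^{2s}$ states. Let $M_u$ be the vector of the $r$ states at time $u$, one for each pass. Its entropy under any law is at most $2S$, and the output is a function of $M_1$. For $I=(u,v]$ put $M_I=(M_u,M_v)$.

Fix $u_0<\dots<u_q$. The event that $M_{u_0},\dots,M_{u_q}$ take prescribed values is the intersection of the following events:

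- for each $j$, the arrivals in $(u_{j-1},u_j]$ carry the prescribed states at $u_{j-1}$ to those at $u_j$;
- the arrivals outside $(u_0,u_q]$ produce the prescribed first-pass state at $u_0$, and carry the state at $u_q$ in each pass to the state at $u_0$ in the next.

We call this the *product property*. If these portions of the data are independent, they remain so given $W=(M_{u_0},\dots,M_{u_q})$. The conditional law on each interval then depends only on the states at its ends.

In that case, let $F_1,F_2,\dots$ be centred functions of the arrivals in disjoint intervals with endpoints among the $u_j$. Let $W_j$ collect the components of $W$ located in the closure of the $j$-th interval. Then

$$\Big\|\mathbb E\Big[\sum_jF_j\Bigm|W\Big]\Big\|^2=\sum_j\|\mathbb E[F_j\mid W_j]\|^2, \tag{8}$$

because $\mathbb E\{\mathbb E[F_j\mid W]\,\mathbb E[F_l\mid W]\}=\mathbb E[F_jF_l]=0$ for $j\ne l$.

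Put $L(x)=1$ if $r=1$, and $L(x)=\log(e+x)$ otherwise. Both $L$ and $L^2$ are concave on $[0,\infty)$.

**LEMMA A.3.** *Let the $\mathcal N_i$ be independent homogeneous Poisson processes. Let $I$ be an interval, and let $N_i=\mathcal N_i(I)$ have mean $y_i\le\Lambda$, where $\Lambda\ge1$. Suppose that $\mathbb Eh_i(N_i)=\mathbb E[N_ih_i(N_i)]=0$ and $|h_i(j+1)-h_i(j)|\le\varepsilon$ for all $i,j$. Then*

$$\Big\|\mathbb E\Big[\sum_ih_i(N_i)\Bigm|M_I\Big]\Big\|\le C\varepsilon\sqrt{\Lambda S}\;L\Big(\sum_iy_i\Big).$$

*Proof.* For a subinterval $I'$ of relative length $\delta'$, put $H(I')=\sum_i\mathbb E[h_i(N_i)\mid\mathcal N_i(I')]$. The expansion of $h_i$ in Charlier polynomials starts at degree two. Conditioning on $\mathcal N_i(I')$ preserves the orthogonality of the terms and multiplies the squared norm of the term of degree $l$ by $(\delta')^l$. Since $\mathrm{Var}\,h_i(N_i)\le\varepsilon^2y_i$,

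$$\|H(I')\|^2\le(\delta')^2\varepsilon^2\sum_iy_i. \tag{9}$$

For adjacent subintervals $I',I''$, write

$$H(I'\cup I'')-H(I')-H(I'')=\sum_ig_i\big(\mathcal N_i(I'),\mathcal N_i(I'')\big). \tag{10}$$

Each $g_i$ is centred and $2\varepsilon$-Lipschitz in each argument. Its variance is therefore at most $4\varepsilon^2\Lambda\delta'$ in the first argument and at most $4\varepsilon^2\Lambda\delta''$ in the second, where $\delta''$ is the relative length of $I''$.

*One pass.* Condition on the state at the left end of $I$, which is independent of the arrivals in $I$. Divide $I$ into $q$ equal parts $I_j$ with right ends $u_j$. Put $I^j=I_1\cup\dots\cup I_j$ and $\bar H_j=\mathbb E[H(I^j)\mid M_{u_j}]$, with $\bar H_0=0$.

The state $M_{u_j}$ is a function of $M_{u_{j-1}}$ and of the arrivals in $I_j$, and these two are independent. Condition on both, and use (10) with $I'=I^{j-1}$ and $I''=I_j$. The resulting terms are orthogonal, so

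$$\|\bar H_j\|^2\le\|\bar H_{j-1}\|^2+\|H(I_j)\|^2+\sum_i\Big\|\int g_i(a,\mathcal N_i(I_j))\,\alpha_i(da)\Big\|^2,$$

where $\alpha_i$ is the law of $\mathcal N_i(I^{j-1})$ given $M_{u_{j-1}}$.

By the inequalities of Minkowski and Pinsker, the $i$-th summand is at most $8\varepsilon^2\Lambda/q$ times the mutual information between $\mathcal N_i(I^{j-1})$ and $M_{u_{j-1}}$. The species are independent, so these informations sum to at most $2S$. With (9) we obtain

$$\|\bar H_q\|^2\le16\varepsilon^2\Lambda S+q^{-1}\varepsilon^2\sum_iy_i.$$

Now let $q\to\infty$.

*Several passes.* We decompose over time scales, as Braverman and Zamir (2025) do for frequency moments. Halve $I$ repeatedly, $q$ times. Then $H(I)=G_0+\dots+G_{q-1}+H^*$. Here $G_l$ is the sum of (10) over the $2^l$ pairs of halves created at step $l$, and $H^*$ is the sum of $H$ over the $2^q$ final pieces.

Condition $G_l$ on the states at the endpoints of all these halves, which include $M_I$, and use (8). To each pair apply Lemma A.2, with $\kappa=2\varepsilon^2\Lambda2^{-l}$ and with $W$ made of three state vectors. This gives

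$$\|\mathbb E[G_l\mid M_I]\|^2\le2^l\cdot52\kappa\cdot6S=624\,\varepsilon^2\Lambda S.$$

By (9), $\|H^*\|^2\le2^{-q}\varepsilon^2\sum_iy_i$. Take $q=\lceil\log_2(2+\sum_iy_i)\rceil$ and use the triangle inequality. □

In the next lemma the abundances are hidden from the procedure but shown to the person who reads its output.

**LEMMA A.4.** *Let $(Z_i,a_i)$, $i\le d$, be i.i.d., with $0<Z_i\le\Lambda$ for an integer $\Lambda$, with $|a_i|\le1$, and with $\mathbb E[a_iZ_i]=0$. Given these variables, let the $\mathcal N_i$ be independent Poisson processes with rates $Z_i$. Then*

$$\Big\|\mathbb E\Big[\sum_ia_i\{\mathcal N_i(0,1]-Z_i\}\Bigm|M_1,Z,a\Big]\Big\|\le C\sqrt{\Lambda S}\;L(d\,\mathbb EZ_1).$$

*Proof.* Divide $(0,1]$ into $\Lambda$ equal intervals, and apply (8) given $(Z,a)$. It suffices to treat one interval $I$. Put $N_i=\mathcal N_i(I)$ and $y_i=Z_i/\Lambda\le1$. We must show that

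$$\Big\|\mathbb E\Big[\sum_ia_i(N_i-y_i)\Bigm|M_I,Z,a\Big]\Big\|\le C\sqrt S\,L(d\,\mathbb EZ_1).$$

Define

$$f_i(j)=e^{y_i}\big(\mathbb 1\{j=1\}-y_i\mathbb 1\{j=0\}\big),\qquad h_i(j)=a_i\{j-y_i-f_i(j)\}.$$

Given $(Z,a)$, we have $\mathbb Ef_i(N_i)=0$ and $\mathbb E[N_if_i(N_i)]=y_i$. So the $h_i$ satisfy the hypotheses of Lemma A.3, with $\varepsilon=7$ and means at most one. That lemma and Jensen's inequality bound their contribution. It remains to treat $\sum_ia_if_i(N_i)$.

Given all the variables so far, mark the species independently. Species $i$ is marked with probability $y_i/\{e\,\pi_{N_i}(y_i)\}\le1$ if $N_i\in\{0,1\}$, and is never marked otherwise. Put

$$G=\sum_{i\text{ marked}}a_i(2N_i-1).$$

Averaging $eG$ over the marks gives $\sum_ia_if_i(N_i)$.

Given $(Z_i,a_i)$, the probability that $i$ is marked and $N_i=j$ equals $y_i/e$, for both $j=0$ and $j=1$. Thus, for a marked species, $N_i$ is uniform on $\{0,1\}$ and independent of $(Z_i,a_i)$. The law of this pair is then biased by $Z_i$, and under the biased law $a_i$ has mean zero.

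Let $\mathcal G$ be generated by the marks and by the triples $(Z_i,a_i,N_i)$ of the unmarked species. Given $\mathcal G$, the arrivals in $I$ are independent of the collection formed by $(Z,a)$ and the arrivals outside $I$. By the product property, this remains true given $M_I$ as well.

Apply Lemma A.2 conditionally on $\mathcal G$ to the marked species, with $A_i=N_i$, $B_i=(Z_i,a_i)$, $W=M_I$ and $\kappa=1$. It gives $\|\mathbb E[G\mid M_I,Z,a,\mathcal G]\|^2\le208S$. Dropping $\mathcal G$ from the conditioning can only decrease the norm. □

### 4.3 Lower bounds under the prior

**Proof of Theorem 1(ii).** We first show that the diversity cannot be estimated too accurately. If $\hat D$ is the output of an $(r,s)$-procedure and $\eta=o(R^{-1/2}/L)$, we claim that

$$p_n:=\mathbb P\big[|\log\hat D-\log D|\le\eta\big]\to0. \tag{11}$$

Let $x=R^{-1/\sigma}$, so that $1/n\le x\to0$. Fix a smooth function $\alpha:(0,\infty)\to[-\frac12,\frac12]$ that equals a constant $\alpha_0>0$ on $(0,\frac12]$, vanishes on $[1,\infty)$, and satisfies $\int\alpha(u)u^{-\sigma}du=0$. Choose $\Theta$ with $\eta=o(\Theta)$ and $\Theta=o(R^{-1/2}/L)$. For $0\le\vartheta\le\Theta$, put

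$$J_i^\vartheta=J_i\{1+\vartheta\alpha(J_i/x)\},\qquad T^\vartheta=\sum_iJ_i^\vartheta.$$

Let $P^\vartheta$ have proportions $J_i^\vartheta/T^\vartheta$, and write $\mathbb P_\vartheta$ when the sample is drawn from $P^\vartheta$.

*Step 1: the diversity moves.* By (3), the diversity of $P^\vartheta$ is $D^\vartheta=\{(1+\vartheta\alpha_0)/T^\vartheta\}^\sigma$. Since $\sum_{J_i\le x}J_i\to0$, with probability tending to one we have

$$\frac d{d\vartheta}\log D^\vartheta\ge\frac{\sigma\alpha_0}2\quad\text{on }[0,\Theta]. \tag{12}$$

*Step 2: the law of the population hardly moves.* Dividing all the $J_i^\vartheta$ by $1+\vartheta\alpha_0$ leaves $P^\vartheta$ unchanged. The resulting map

$$\phi(z)=z\,\frac{1+\vartheta\alpha(z/x)}{1+\vartheta\alpha_0}$$

is the identity on $(0,x/2]$. Both $\phi(z)/z$ and $\phi'(z)$ equal $1+O(\vartheta)$, uniformly in $z$. So the image of $\rho$ under $\phi$ has a density $f$ with respect to $\rho$, with $f=1$ on $(0,x/2]$ and $f=1+O(\vartheta)$ elsewhere.

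The two Poisson laws have Hellinger affinity $\exp\{-\frac12\int(\sqrt f-1)^2d\rho\}$, and $\rho(x/2,\infty)\le CR$. Hence the law of $P^\vartheta$ is within $C\Theta\sqrt R=o(1)$ of $\Pi_\sigma$ in total variation. Uniformly in $\vartheta$,

$$\mathbb P_\vartheta\big[|\log\hat D-\log D^\vartheta|\le\eta\big]\ge p_n-o(1). \tag{13}$$

*Step 3: the procedure does not notice.* We show that the joint law of $((J_i),\hat D)$ under $\mathbb P_\vartheta$ is within $o(1)$ of its law under $\mathbb P_0$, uniformly in $\vartheta$.

Fix $A\geq1$ and let species $i$ arrive at rate $AnJ_i^\vartheta$. The first $n$ arrivals form a sample from $P^\vartheta$. They all occur by time one, except with probability at most $\mathbb P[T<4/A]+o(1)$. Since $A$ can be taken large, it suffices to prove the assertion for the procedure run on $(0,1]$, with $A$ fixed.

To reduce to finitely many perturbed species, replace $\alpha(z/x)$ by

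$$\alpha_\zeta(z)=\{\alpha(z/x)-c_\zeta\}\,\mathbb 1\{\zeta<z\le x\},$$

where $c_\zeta$ is chosen so that $\int\alpha_\zeta(z)\,z\,\rho(dz)=0$. As $\zeta\to0$ we have $c_\zeta\to0$, and the expected sum of the absolute changes in the rates tends to zero. So does the resulting change in total variation. It is thus enough to find a bound that is uniform in small $\zeta$.

Condition on the number $d$ of jumps in $(\zeta,x]$, on their labels, on all other species and their arrivals, and on the seed. The $d$ jumps are then i.i.d. The score for $\vartheta$ is

$$\sum_ia_i\{\mathcal N_i(0,1]-Z_i\},\qquad Z_i=AnJ_i\{1+\vartheta\alpha_\zeta(J_i)\},\qquad a_i=\frac{\alpha_\zeta(J_i)}{1+\vartheta\alpha_\zeta(J_i)}.$$

Here $\mathbb E[a_iZ_i]=0$, $|a_i|\le1$ and $Z_i\le\lceil2Anx\rceil$. The pair $(Z_i,a_i)$ determines $J_i$.

Let $\psi$ be a function of the jumps and of $M_1$, with values in $[0,1]$. The derivative of $\mathbb E_\vartheta\psi$ is the expectation of $\psi$ times the score. Bound it either by Lemma A.4 or by the norm of the score itself, and then average over the conditioning by Jensen's inequality. The expected total rate of the $d$ species is at most $CAnx^{1-\sigma}$, so

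$$\Big|\frac d{d\vartheta}\mathbb E_\vartheta\psi\Big|\le C_A\min\big\{\sqrt{nxS}\,L,\ \sqrt{nx^{1-\sigma}}\big\}.$$

If $S\le n^\sigma$, then $nxS=R$. Otherwise $x=1/n$ and $nx^{1-\sigma}=R$. In both cases the total variation distance is at most $C_A\Theta\sqrt R\,L=o(1)$.

*Step 4: conclusion for $D$.* By Step 3, (13) also holds with $\mathbb P_0$ in place of $\mathbb P_\vartheta$. Average it over $\vartheta\in[0,\Theta]$. On the event (12), the set of $\vartheta$ with $|\log\hat D-\log D^\vartheta|\le\eta$ has length at most $C\eta$. Hence $p_n\le C\eta/\Theta+o(1)$, which proves (11).

*Step 5: from $D$ to the discovery probability.* Passing to subsequences, we may assume that $\eta_nN^{\sigma/2}$ is either bounded away from zero or tends to zero.

In the first case, put $\hat D=\hat U_nN^{1-\sigma}/c_k$. Choose $\eta$ with $\eta_n=o(\eta)$ and $\eta=o(R^{-1/2}/L)$. By Lemma A.1, the event in Theorem 1(ii) implies the event in (11), apart from a set of probability $o(1)$.

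In the second case, condition on the seed and on all of $X_1,\dots,X_N$. By (5), with probability tending to one, $1\le b_N\le N/4$. The conditional density of $\log U_N(k)$ is then log-concave, with variance

$$\sum_{j\ge0}\{(b_N+j)^{-2}-(N+j)^{-2}\}\ge c/b_N.$$

A log-concave density is bounded by the reciprocal of its standard deviation. The conditional probability of the event is therefore at most $C\eta_n\sqrt{b_N}$, which tends to zero in probability. □

**Proof of Proposition 4.** By (5), $nU_n(k)/b_n=1+O_{\mathbb P}(n^{-\sigma/2})$. Since $s=o(n^\sigma)$, we have $n^{-\sigma/2}=o(R^{-1/2})$. Both assertions now follow from Theorem 1 with $m=0$. □

### 4.4 The problem without a prior

The complex-analytic calculations below follow the approach of Polyanskiy and Wu (2019) to the problem with unlimited memory. The memory lower bound comes from Lemma A.3.

We first note that, for every population $P$,

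$$\mathbb E_P\Big|U_N(k)-\sum_ip_i\pi_k(Np_i)\Big|\le CN^{-1/2}. \tag{14}$$

Indeed, the summands of $\sum_ip_i\mathbb 1\{N_{i,N}\le k\}$ are negatively correlated. Also $p\,\mathbb P[\mathrm{Bin}(N,p)\le k]\le(k+1)/N$. So this sum has variance at most $(k+1)/N$, and $U_N(k)$ is a difference of two such sums. As for the mean, the binomial and Poisson probabilities of $k$ differ by at most $\min\{p,(k+1)/(Np)\}$. The first of these bounds is from Barbour and Hall (1984).

**Proof of Theorem 3: lower bound.** Put

$$n'=n+n^{2/3},\qquad t'=N/n'\ge1,\qquad a=\log(S\log^{25}n),\qquad b=1/a.$$

Then $1+a/t'\le C\Phi$ and $a/t'=a/t+o(1)$.

*Step 1: a perturbation that is hard to observe.* Consider

$$G(z)=\exp\Big(-\frac a{z+b}\Big)\frac{t'z^2(t'-z)^k}{(t'+z)^{k+3}}.$$

On $\operatorname{Re}z\ge-b/2$ we have $|z|\le|z+b|$, and hence $|G(z)|\le Ct'/|z+t'|$ and $|G'(z)|\le C\Phi t'/|z+t'|^2$. By the theorems of Paley–Wiener and Plancherel, $G$ is the Laplace transform of a real function $g$ with

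$$\int_0^\infty\{1+(t'\lambda)^2\}\,e^{b\lambda}g(\lambda)^2\,d\lambda\le Ct'\Phi^2.$$

Put $\Lambda_0=4a^2$. Cauchy–Schwarz gives $\int|g|\le C\Phi$ and $\int_{\Lambda_0}^\infty|g|\le Ce^{-2a}$. Further, $\int g=G(0)=0$, and

$$\int\pi_k(t'\lambda)g(\lambda)\,d\lambda=\frac{(-t')^k}{k!}G^{(k)}(t')\ge2^{-k-3}e^{-a/t'}.$$

The numbers $\int\pi_jg$ are the Taylor coefficients of $u\mapsto G(1-u)$. For $|z-1|\le1$ we have $\operatorname{Re}\{1/(z+b)\}\ge1/(2+b)$. Hence $|\int\pi_jg|\le Ce^{-a/2}$ for all $j$.

Restrict $g(\lambda)d\lambda$ to $[\zeta,\Lambda_0]$, with $\zeta>0$ so small that the total change is $O(e^{-2a})$. Restore total mass zero by an atom at $1$, and divide by a large multiple of $\Phi$. We obtain a signed measure $\xi$ on $[\zeta,\Lambda_0]$, of total mass zero, such that

$$\|\xi\|\le\tfrac12,\qquad\sup_j|\xi_j|\le Ce^{-a/2},\qquad\Delta:=\int\pi_k(t'\lambda)\,\xi(d\lambda)\ge c\,\Phi^{-1}e^{-a/t},$$

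where $\xi_j=\int\pi_j\,d\xi$.

*Step 2: random populations.* Let $\Lambda=8\Lambda_0+1$. For $|\vartheta|\le1$, define the probability measure

$$\mu_\vartheta=|\xi|+\vartheta\xi+(1-\|\xi\|)\,\mathrm{Unif}[1,\Lambda].$$

For $d$ large, let $\nu_\vartheta$ be the probability law equal to $(n'/d)\lambda^{-1}\mu_\vartheta(d\lambda)$ on $(0,\infty)$, with the remaining mass at zero. Draw $Z_1,\dots,Z_d$ independently from $\nu_\vartheta$. Let species $i$ arrive at rate $Z_i$, so that $p_i=Z_i/\sum_jZ_j$. The population may be defined arbitrarily on the negligible event that all rates vanish.

The sum of the rates has mean $n'$ and variance at most $n'\Lambda$. Thus at least $n$ arrivals occur by time one, with probability tending to one. The function $\lambda\pi_k'(\lambda)$ is bounded, so (14) and Chebyshev's inequality give

$$U_N(k)=\int\pi_k(t'\lambda)\,\mu_0(d\lambda)+\vartheta\Delta+O_{\mathbb P}\big(\sqrt{\Lambda/n}\big), \tag{15}$$

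uniformly in $m$. The remainder is $o_{\mathbb P}(\Delta)$, because $t\ge2$ and $S\le n^\gamma$.

*Step 3: a score suited to Lemma A.3.* Let $q_\vartheta$ be the law of $N_i=\mathcal N_i(0,1]$, and let $\dot q$ be its derivative in $\vartheta$. Then

$$\dot q(j)=\frac{n'}d\,\frac{\xi_{j-1}}j\quad(j\ge1),\qquad\sum_j\dot q(j)=\sum_jj\,\dot q(j)=0.$$

Put $v_j=\sum_{l\ge j+2}(l-j-1)\dot q(l)$. Then $v_{-1}=v_{-2}=0$ and $\dot q(j)=v_j-2v_{j-1}+v_{j-2}$. Define

$$\omega_j=\frac{v_j}{\int_{z\ge1}\pi_j(z)\,\nu_\vartheta(dz)},\qquad h(z,j)=\mathbb 1\{z\ge1\}\Big\{\omega_j-\frac{2j}z\omega_{j-1}+\frac{j(j-1)}{z^2}\omega_{j-2}\Big\},$$

with $\omega_{-1}=\omega_{-2}=0$.

The sequence $h(z,j)\pi_j(z)$ is the second difference in $j$ of $\mathbb 1\{z\ge1\}\omega_j\pi_j(z)$. This has two consequences. First, $h(z,\cdot)$ satisfies both orthogonality conditions of Lemma A.3. Second, $\mathbb E[h(Z_i,N_i)\mid N_i]=\dot q(N_i)/q_\vartheta(N_i)$.

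To bound $h$, note that

$$|\omega_j|\le2\Lambda^2\sum_{l>j}|\xi_l|\Big/\int_1^\Lambda\pi_j(z)\,dz.$$

For $j\ge\Lambda$, the sum is at most $\pi_j(\Lambda_0)\le e^{-j}\pi_j(8\Lambda_0)$, and the integral is at least $\pi_j(8\Lambda_0)$. For $j<\Lambda$, the sum is at most $C\Lambda e^{-a/2}$, and the integral is at least $c$. Hence $|h|\le C\Lambda^5e^{-a/2}$.

*Step 4: conclusion.* Given the counts, the arrival times are uniform, whatever the rates. So for any function $\psi$ of the output with values in $[0,1]$,

$$\frac d{d\vartheta}\mathbb E_\vartheta\psi=\mathbb E_\vartheta\Big[\psi\sum_ih(Z_i,N_i)\Big].$$

Apply Lemma A.3 given $Z$ and the seed. The derivative is bounded in absolute value by

$$Ca^{11}e^{-a/2}\sqrt S\,\log n\le C(\log n)^{-1/2}.$$

The laws of the output at $\vartheta=\pm1$ are therefore within $o(1)$ in total variation. By (15), for one of these two values the error exceeds $\Delta/2$ with probability at least $\frac12-o(1)$. Hence $\mathcal R\ge c\Delta$. □

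**Proof of Theorem 3: upper bound.** Put

$$n''=n-n^{2/3},\qquad t''=N/n''\ge2,\qquad \varrho=\frac S{20\,n\log_2n},\qquad\delta_0=(\varrho n)^{-1/2}.$$

*Step 1: an approximation of $\pi_k(t''\lambda)$.* Let $\mu$ be a signed measure on $[0,\infty)$ with $\|\mu\|\le1$. Put

$$\mu_j=\int\pi_j\,d\mu,\qquad\|\mu\|_*=\sum_j\frac{|\mu_j|}{j+1},\qquad\delta=\max(\delta_0,\|\mu\|_*)\le1.$$

The function $F(z)=\int\lambda^{-1}(1-e^{-z\lambda})\,\mu(d\lambda)$ satisfies $|F(z)|\le|z|$ for $\operatorname{Re}z\ge0$. For $|z-1|\le1$ it equals $\sum_j\mu_j\{1-(1-z)^{j+1}\}/(j+1)$, so there $|F|\le2\delta$.

Apply the three-lines theorem to $F(z)/(z+t'')$, in the variable $1/z$. It gives

$$|F(z)|\le|z+t''|\,\delta^{\min\{1,\,2\operatorname{Re}(1/z)\}}\qquad(\operatorname{Re}z>0).$$

On the circle $|z-t''|=t''/(2\Phi)$ the right side is at most $Ct''\delta^{2/t''}$, because $\delta\ge S^{-1/2}$. Cauchy's estimate yields

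$$\Big|\int\pi_k(t''\lambda)\,\mu(d\lambda)\Big|=\frac{(t'')^k}{k!}\big|F^{(k+1)}(t'')\big|\le C\Phi^{k+1}\delta^{2/t''}\le\mathcal E\Big(1+\frac{\|\mu\|_*}{\delta_0}\Big),$$

where $\mathcal E=C\Phi^{k+1}\delta_0^{2/t''}$.

By the Hahn–Banach theorem in $C_0[0,\infty)$, there is a finitely supported sequence $g$, with $g(0)=0$ and $|g|\le\mathcal E/\delta_0$, such that

$$\sup_{\lambda\ge0}\Big|\pi_k(t''\lambda)-\sum_{j\ge0}\frac{g(j+1)}{j+1}\pi_j(\lambda)\Big|\le2\mathcal E.$$

Round $g$ towards zero to multiples of $1/n$. This adds at most $1/n$ to the error.

*Step 2: the estimator.* Use the seed to draw a Poisson sample size of mean $n''$, which exceeds $n$ with probability $O(1/n)$. Following the distinct sampling of Gibbons (2001), also use the seed to select each label independently with probability $\varrho$. Estimate $U_N(k)$ by

$$\frac1{\varrho n''}\sum_{i\text{ selected}}g(N_i),$$

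truncated to $[0,1]$, where $N_i$ is the count of species $i$ in the Poisson sample.

Before truncation, the mean of this estimator is within $2\mathcal E+1/n$ of $\sum_ip_i\pi_k(Np_i)$. Its variance is at most $(\mathcal E/\delta_0)^2/(\varrho n'')\le C\mathcal E^2$. By (14) its expected error is at most $C\mathcal E$, which is of the order stated in the theorem.

*Step 3: the memory.* Assign each selected label at random to one of the $r$ passes. In that pass, store for each observed label a random fingerprint of $\lceil3\log_2n\rceil$ bits and a counter. At the end of the pass, add the values $g(N_i)$ to a running sum of $O(\log n)$ bits.

The expected number of entries in a pass is at most $s/(20\log_2n)$, and twice that number fit in $s/2$ bits. By Chernoff's bound and $s\ge(\log n)^3$, the probability of an overflow in any pass is $O(1/n)$. The probability that two fingerprints coincide is also $O(1/n)$. These events add $O(1/n)$ to the risk.

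The last assertion of the theorem follows from the two bounds, since $\log(S/\log n)\asymp\log(S\log^{25}n)\asymp\log S$. □

## References

Acharya, J., Bhadane, S., Indyk, P. and Sun, Z. (2019). Estimating entropy of distributions in constant space. arXiv:1911.07976.

Aliakbarpour, M., McGregor, A., Nelson, J. and Waingarten, E. (2022). Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804.

Arbel, J., Favaro, S., Nipoti, B. and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. *Statistica Sinica* **27**, 839–858.

Bar-Yossef, Z., Jayram, T.S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* **68**, 702–732.

Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* **95**, 473–480.

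Barnes, L.P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**.

Beraha, M., Favaro, S. and Sesia, M. (2023). Random measure priors in Bayesian recovery from sketches. arXiv:2303.15029.

Braverman, M. and Zamir, O. (2025). Optimality of frequency moment estimation. *Proceedings of STOC 2025*.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* **41**, 1299–1317.

Chen, J.Y., Indyk, P. and Woodruff, D.P. (2024). Space-optimal profile estimation in data streams with applications to symmetric functions. *Proceedings of ITCS 2024*.

Diakonikolas, I., Gouleakis, T., Kane, D.M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *Proceedings of COLT 2019*.

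Favaro, S., Lijoi, A. and Prünster, I. (2012). A new estimator of the discovery probability. *Biometrics* **68**, 1188–1196.

Favaro, S. and Sesia, M. (2022). Bayesian nonparametric estimation of coverage probabilities and distinct counts from sketched data. arXiv:2209.02135.

Flajolet, P. and Martin, G.N. (1985). Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences* **31**, 182–209.

Gibbons, P.B. (2001). Distinct sampling for highly-accurate answers to distinct values queries and event reports. *Proceedings of VLDB 2001*.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences* **138**, 5674–5685.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* **40**, 237–264.

Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

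Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC 2019*.

Li, Q. and Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. Preprint.

*Optimal sample complexity for streaming entropy estimation* (2026). arXiv:2612.32352.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* **113**, 13283–13288.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, 245–267. Institute of Mathematical Statistics.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Whang, K.-Y., Vander-Zanden, B.T. and Taylor, H.M. (1990). A linear-time probabilistic counting algorithm for database applications. *ACM Transactions on Database Systems* **15**, 208–229.
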